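\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
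\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{(#1\,|\,#2)}
\newcommand{\lin}{\mathrm{lin}}

\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Direct Proof of Peng's Maximum Principle for McKean--Vlasov Equations with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{Mathematics Subject Classification (2020) --- 93E20, 49K45, 49N80, 60H10}}
\footnotetext{\textit{Keywords and phrases --- Peng maximum principle, mean-field control, common noise, spike variation, second-order adjoint equation}}}

\begin{abstract}
Spille and Stannat proved a maximum principle of Peng type for controlled McKean--Vlasov stochastic differential equations (SDEs) with common noise. In their theorem the control domain is any metric space, and the coefficients and their derivatives up to order two in the state and the measure are bounded and Lipschitz. We give a short proof under the same assumptions and with the same three adjoint states. The proof uses no variational equations. It consists of one Gronwall estimate for the difference of two state processes, one application of It\^o's formula to a quadratic polynomial in this difference, and Taylor's formula. The algebra is short because the second and third adjoint equations are the two components of one equation of Lyapunov type.
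\end{abstract}

\tableofcontents

\section{Introduction}

Let $W^0$ and $W^1$ be $d$-dimensional Brownian motions and let $x_0$ be a square integrable random vector in $\R^d$, all three independent. Denote by $\A$ the set of progressively measurable processes with values in a non-empty metric space $U$. The control problem of this paper is to minimize
\begin{equation}\label{eq:cost}
J(\alpha)=\E\left[\int_0^T f(t,X_t,\mu_t,\alpha_t)\dd t+g(X_T,\mu_T)\right]
\end{equation}
over $\alpha\in\A$, where
\begin{equation}\label{eq:state}
\mathrm{d}X_t=A(t,X_t,\mu_t,\alpha_t)\dd t+B(t,X_t,\mu_t,\alpha_t)\dd W^1_t+C(t,X_t,\mu_t,\alpha_t)\dd W^0_t,\qquad X_0=x_0,
\end{equation}
and $\mu_t=\cL(X_t\mid\cF^0_t)$ is the law of $X_t$ given the past of the common noise $W^0$. The coefficients are deterministic, with $A$ taking values in $\R^d$, $B$ and $C$ in $\R^{d\times d}$, and $f$ and $g$ in $\R$. For bounded and sufficiently smooth coefficients (Assumption~\ref{ass}), Spille and Stannat \cite[Theorem~6.2]{SS} found a necessary condition for optimality. Our purpose is to give a simpler proof of their result, which is Theorem~\ref{thm:main} below.

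For classical SDEs with controlled diffusion and non-convex $U$, the maximum principle is due to Peng \cite{Peng}. It was carried over to mean-field equations without common noise by Buckdahn, Djehiche and Li \cite{BDL} and by Buckdahn, Li and Ma \cite{BLM}. In that setting, the terms that couple two independent copies of the first variation can be shown to be negligible. Spille and Stannat \cite{SS0} dualized these terms instead, by means of a third adjoint state $\fP$ on a product space. With common noise the terms are no longer negligible, and $\fP$ enters the optimality condition of \cite{SS} together with the usual adjoint states $p$ and $P$. For the dynamic programming approach to the problem, see \cite{PW,DPT}.

The proof in \cite{SS}, which is the only earlier one known to us, follows Peng's scheme. The change $\xi=X^\eps-X$ of the state under a spike variation is approximated by the sum $Y+Z$ of the solutions of two variational equations. This takes five moment estimates, for $\xi$, $Y$, $Z$, $\xi-Y$ and $\xi-Y-Z$ \cite[Lemmas~3.2 and~3.3]{SS}. Four duality relations then remove $Y$ and $Z$ from the expansion of the cost.

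We do not approximate $\xi$. Instead, we apply It\^o's formula to
\begin{equation}\label{eq:V}
V_t=p_t^*\xi_t+\tfrac12\,\xi_t^*P_t\xi_t+\tfrac12\,\xi_t^*\fP_t\hat\xi_t,
\end{equation}
where $\hat\xi$ is a conditionally independent copy of $\xi$ and $^*$ denotes transposition. Add the change of the running cost to the drift of $V$, and average over everything but the common noise. Off the spike, the adjoint equations cancel all terms of order one and two in $\xi$. On the spike, what remains is the expression in the maximum principle, up to an error of order one in $\xi$. Thus the Taylor remainders are only integrated in time and never have to be propagated through an SDE. Of the five estimates we need only the first and most elementary one, which says that $\xi$ is of order $\sqrt\eps$.

A second simplification concerns the algebra. We regard $P$ as a multiplication operator and $\fP$ as an integral kernel. Their equations then merge into the single equation \eqref{eq:driver}, and the cancellation of the quadratic terms becomes the one-line identity \eqref{eq:cancel}.

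The theorem, the adjoint equations and the product space are those of \cite{SS,SS0}, but we use no result of these papers. Several of our tools have earlier sources. Pairing $p$ with the exact difference of two states is the standard route to sufficient conditions \cite[Chapter~3]{YZ}, \cite{CD15}, and Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} use it to study successive approximations. For classical SDEs, quantitative spike estimates involving $P$ are used by Ji and Xu \cite{JX}. Exact formulas for cost differences of another kind, based on random fields and the It\^o--Wentzell formula, appear in \cite{AA,RF}. The form of \eqref{eq:V} is suggested by the familiar reading of the adjoint states as derivatives of the value function (cf.\ \cite[Chapter~5]{YZ} and \cite[Remark~6.3]{SS}). Second adjoint states that are operators or kernels are known from infinite-dimensional control \cite{DM,SW}.

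Section~\ref{sec:prelim} fixes the setting and the operator notation. Section~\ref{sec:spike} contains the estimate for $\xi$, Section~\ref{sec:adjoint} the adjoint equations, and Section~\ref{sec:duality} the application of It\^o's formula. In Section~\ref{sec:mp} we prove the maximum principle and note a pointwise consequence. Section~\ref{sec:example} gives an example. Two routine facts, Taylor's formula and the solvability of the adjoint equations, are proved in Appendices~\ref{app:taylor} and~\ref{app:bsde}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Setting}

We work on the product space used in \cite{SS}. The space $(\Omega^0,\P^0)$ carries $W^0$, the space $(\Omega^1,\P^1)$ carries $x_0$ and $W^1$, and $(\cF^0_t)$, $(\cF^1_t)$ are the augmented filtrations that these generate. We put
\[
\Omega=\Omega^0\times\Omega^1,\qquad \bar\Omega=\Omega^0\times\Omega^1\times\Omega^1,
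\]
with the product measures $\P$, $\bar\P$ and the completed product filtrations. Points of $\bar\Omega$ are written $(\omega^0,\omega,\hat\omega)$, and $\omega^0$ is usually suppressed. A random variable $\eta$ on $\Omega$ gives two random variables on $\bar\Omega$, namely $\eta=\eta(\omega^0,\omega)$ and its copy $\hat\eta=\eta(\omega^0,\hat\omega)$. Further copies $\tilde\eta,\check\eta$ depend on dummy variables $\tilde\omega,\check\omega\in\Omega^1$. The symbols $\E^0,\E^1,\hat\E,\tilde\E,\check\E$ denote integration in $\omega^0,\omega,\hat\omega,\tilde\omega,\check\omega$, while $\E$ and $\bar\E$ are the expectations on $\Omega$ and $\bar\Omega$.

By Fubini's theorem, $\E^1\hat\E$ acts on integrable variables that are measurable at time $t$ as the conditional expectation given $\cF^0_t$. In particular, $\mu_t(\omega^0)$ is the law of $X_t(\omega^0,\cdot)$ under $\P^1$. For partial integrals of progressive processes we always take progressive versions. We write
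\[
\ip{\eta}{\zeta}=\E^1[\eta^*\zeta],\qquad \|\eta\|_m=\big(\E^1|\eta|^m\big)^{1/m}.
\]
\emph{These quantities are still functions of $\omega^0$.} Matrices carry the Frobenius norm and inner product, and $B^k$ is the $k$-th column of $B$.

Let $\cP_2(\R^d)$ be the $2$-Wasserstein space. A function $\varphi:\cP_2(\R^d)\to\R$ has the Lions derivative $\varphi_\mu$ if $X\mapsto\varphi(\cL(X))$ is Fr\'echet differentiable on $L^2$ with derivative $\eta\mapsto\E[\varphi_\mu(\cL(X))(X)\eta]$ (cf.\ \cite[Chapter~5]{CD}). For a real function $\varphi(x,\mu)$, the derivatives $\varphi_x$ and $\varphi_\mu(x,\mu)(y)$ are row vectors. Differentiating the $i$-th entry of $\varphi_\mu$ in $x$, $y$ and $\mu$ gives the $i$-th rows of the matrices $\varphi_{x\mu}(x,\mu)(y)$, $\varphi_{y\mu}(x,\mu)(y)$ and $\varphi_{\mu\mu}(x,\mu)(y,y')$. The following is \cite[Assumption~2.4]{SS}, and it is in force throughout.

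\begin{assumption}\label{ass}
The functions $A,B,C,f,g$ are measurable. For each of their real components $\varphi$, the derivatives $\varphi_x$, $\varphi_\mu$, $\varphi_{xx}$, $\partial_\mu\varphi_x$, $\varphi_{x\mu}$, $\varphi_{y\mu}$, $\varphi_{\mu\mu}$ exist. The function $\varphi$ and (versions of) these derivatives are bounded and Lipschitz in $(x,\mu,y,y')$, uniformly in $(t,u)\in[0,T]\times U$.
\end{assumption}

Since $A,B,C$ are bounded and Lipschitz, Picard iteration gives for each control a unique continuous adapted solution of \eqref{eq:state} with $\E\sup_t|X_t|^2<\infty$ (cf.\ \cite[Theorem~A.3]{DPT}). The Hamiltonian is
\[
H(t,x,\mu,u,p,q,r)=\langle A,p\rangle+\langle B,q\rangle+\langle C,r\rangle+f,\qquad p\in\R^d,\quad q,r\in\R^{d\times d},
\]
with $A,B,C,f$ evaluated at $(t,x,\mu,u)$. The letter $K$ denotes deterministic constants, which may change from line to line. They never depend on $t$ or on the spike variation.

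\subsection{Operators and Taylor's Formula}

In this subsection $t$ and $\omega^0$ are fixed. By an \emph{operator} we mean a pair $S=M\oplus\fM$ of square integrable $\R^{d\times d}$-valued functions, the \emph{local part} $M(\omega)$ and the \emph{kernel} $\fM(\omega,\hat\omega)$. It acts on random vectors by
\[
S\eta=M\eta+\hat\E[\fM\hat\eta].
\]
We write $M$ for $M\oplus0$ and set $\|S\|=\|M\|_2+(\E^1\hat\E|\fM|^2)^{1/2}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\ip{\eta}{S\zeta}=\E^1\hat\E\big[\eta^*M\zeta+\eta^*\fM\hat\zeta\big]
\qquad\text{satisfies}\qquad
|\ip{\eta}{S\zeta}|\le\|S\|\,\|\eta\|_4\|\zeta\|_4 .
\end{equation}
Adjoints and products are given by the usual rules
\begin{equation}\label{eq:rules}
\begin{aligned}
(M\oplus\fM)^*&=M^*\oplus\fM(\hat\omega,\omega)^*,\\
(M\oplus\fM)(N\oplus\fN)&=MN\oplus\Big(M\fN+\fM\hat N+\tilde\E\big[\fM(\omega,\tilde\omega)\fN(\tilde\omega,\hat\omega)\big]\Big).
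\end{aligned}
\end{equation}
Suppose that both parts of an operator $L$ are bounded by a constant. Then $\|L\eta\|_4\le K\|\eta\|_4$ and $\|L^*S\|+\|SL\|\le K\|S\|$, and Fubini's theorem gives, for $\eta,\zeta\in L^4(\Omega^1)$,
\begin{equation}\label{eq:adj}
\ip{\eta}{(L^*S)\zeta}=\ip{L\eta}{S\zeta},\qquad \ip{\eta}{(SL)\zeta}=\ip{\eta}{S(L\zeta)}.
\end{equation}

Consider a tuple $\theta=(t,X,\cL(X),\alpha,p,q,r)$, where $X,p,q,r\in L^2(\Omega^1)$ and $\alpha$ is a $U$-valued random variable on $\Omega^1$. A function evaluated at $\theta$ ignores the entries on which it does not depend. For $\varphi\in\{A,B^k,C^k\}$ let
\[
D\varphi(\theta)=\varphi_x(\theta)\oplus\varphi_\mu(\theta)(\hat X).
\]
Both parts of this operator are bounded. For the Hamiltonian we define a random vector and an operator by
\begin{equation}\label{eq:gradhess}
\begin{aligned}
\nabla H(\theta)={}&H_x^*(\theta)+\tilde\E\big[H^*_\mu(\tilde\theta)(X)\big],\\
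\nabla^2H(\theta)={}&\Big(H_{xx}(\theta)+\tilde\E\big[H_{y\mu}(\tilde\theta)(X)\big]\Big)\\
&\oplus\Big(\tilde\E\big[H_{\mu\mu}(\tilde\theta)(X,\hat X)\big]+H_{x\mu}(\hat\theta)(X)+H^*_{x\mu}(\theta)(\hat X)\Big).
\end{aligned}
\end{equation}
The same formulas define $\nabla g$ and $\nabla^2g$. Finally, $\theta+\xi$ stands for $(t,X+\xi,\cL(X+\xi),\alpha,p,q,r)$.

\begin{lemma}\label{lem:taylor}
Let $\rho=\|\xi\|_8<\infty$ and $\Gamma\ge1+\|p\|_2+\|q\|_2+\|r\|_2$. Then, for $\varphi\in\{A,B^k,C^k\}$,
\begin{gather}
\|\varphi(\theta+\xi)-\varphi(\theta)\|_4\le K\rho,\qquad
\big|\E^1[H(\theta+\xi)-H(\theta)]\big|\le K\Gamma\rho,\label{eq:T0}\\
\|\varphi(\theta+\xi)-\varphi(\theta)-D\varphi(\theta)\xi\|_4\le K\rho^2,\label{eq:T1}\\
\big|\E^1[H(\theta+\xi)-H(\theta)]-\ip{\nabla H(\theta)}{\xi}-\tfrac12\ip{\xi}{\nabla^2H(\theta)\xi}\big|\le K\Gamma\rho^3.\label{eq:T2}
\end{gather}
Moreover $\|\nabla H(\theta)\|_2+\|\nabla^2H(\theta)\|\le K\Gamma$. The bounds for $H$ also hold for $g$, with $\Gamma=1$.
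\end{lemma}

This is Taylor's formula in one real variable; see Appendix~\ref{app:taylor}.

\section{The Spike Variation}\label{sec:spike}

From now on we fix $\alpha\in\A$, with state $X$ and conditional law $\mu$. Given $\beta\in\A$ and a Borel set $E\subset[0,T]$ of Lebesgue measure $\eps>0$, let $\alpha^\eps_t=\beta_t$ for $t\in E$ and $\alpha^\eps_t=\alpha_t$ otherwise. Let $X^\eps$ and $\mu^\eps$ belong to $\alpha^\eps$, and put
\[
\theta_t=(t,X_t,\mu_t,\alpha_t),\qquad
\theta^\beta_t=(t,X_t,\mu_t,\beta_t),\qquad
\theta^\eps_t=(t,X^\eps_t,\mu^\eps_t,\alpha^\eps_t).
\]
The difference $\xi=X^\eps-X$ satisfies
\begin{equation}\label{eq:xi}
\mathrm{d}\xi_t=a_t\dd t+b_t\dd W^1_t+c_t\dd W^0_t,\qquad\xi_0=0,
\end{equation}
where $a_t=A(\theta^\eps_t)-A(\theta_t)$, $b_t=B(\theta^\eps_t)-B(\theta_t)$ and $c_t=C(\theta^\eps_t)-C(\theta_t)$. These three processes are bounded, so $\sup_t|\xi_t|$ has moments of all orders. We measure the size of $\xi$ by $\rho_t=\|\xi_t\|_8$.

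\begin{lemma}\label{lem:xi}
For all $t\in[0,T]$ and $1\le m\le8$ we have $\E^0[\rho_t^m]\le K\eps^{m/2}$.
\end{lemma}

\begin{proof}
The Wasserstein distance of $\mu^\eps_s$ and $\mu_s$ is at most $\|\xi_s\|_2$. Hence
\[
|a_s|+|b_s|+|c_s|\le K\big(|\xi_s|+\|\xi_s\|_2+\mathbf 1_E(s)\big).
\]
The inequalities of Burkholder--Davis--Gundy and Jensen give
\[
\E|\xi_t|^8\le K\,\E\Big[\Big(\int_0^t|a_s|^2+|b_s|^2+|c_s|^2\dd s\Big)^4\Big]\le K\int_0^t\E|\xi_s|^8\dd s+K\eps^4.
\]
By Gronwall's lemma, $\E^0[\rho_t^8]=\E|\xi_t|^8\le K\eps^4$. Jensen's inequality covers $m<8$.
\end{proof}

\section{The Adjoint Equations}\label{sec:adjoint}

The first adjoint state $(p,q,r)$ lives on $\Omega$ and solves
\begin{equation}\label{eq:p}
\mathrm{d}p_t=-\nabla H(\theta_t)\dd t+q_t\dd W^1_t+r_t\dd W^0_t,\qquad p_T=\nabla g(\theta_T).
\end{equation}
Here and below, the same triple $(p_t,q_t,r_t)$ is appended to each of $\theta_t$, $\theta^\beta_t$ and $\theta^\eps_t$.

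The second adjoint state $(P,Q,R)$ lives on $\Omega$, and the third, $(\fP,\fQ^{(1)},\fQ^{(2)},\fR)$, lives on $\bar\Omega$. They solve the $\R^{d\times d}$-valued equations
\begin{align}
\mathrm{d}P_t&=-F_t\dd t+\sum_{k=1}^d\Big(Q^k_t\dd W^{1,k}_t+R^k_t\dd W^{0,k}_t\Big),\label{eq:P}\\
\mathrm{d}\fP_t&=-\fF_t\dd t+\sum_{k=1}^d\Big(\fQ^{(1),k}_t\dd W^{1,k}_t+\fQ^{(2),k}_t\dd\hat W^{1,k}_t+\fR^k_t\dd W^{0,k}_t\Big).\label{eq:PP}
\end{align}
To specify the data, we drop the index $t$ and form the operators
\begin{gather*}
\bA=DA(\theta),\qquad\bB_k=DB^k(\theta),\qquad\bC_k=DC^k(\theta),\\
\bP=P\oplus\fP,\qquad\bQ^{(i)}_k=Q^k\oplus\fQ^{(i),k},\qquad\bR_k=R^k\oplus\fR^k .
\end{gather*}
The terminal conditions are $\bP_T=\nabla^2g(\theta_T)$. The drivers $F$ and $\fF$ are the local part and the kernel of
\begin{equation}\label{eq:driver}
\begin{aligned}
\bF={}&\nabla^2H(\theta)+\bA^*\bP+\bP\bA+\sum_k\big(\bB_k^*P\bB_k+\bC_k^*\bP\bC_k\big)\\
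&+\sum_k\big(\bB_k^*\bQ^{(1)}_k+\bQ^{(2)}_k\bB_k+\bC_k^*\bR_k+\bR_k\bC_k\big).
\end{aligned}
\end{equation}
Note that only the local part $P$ stands between $\bB_k^*$ and $\bB_k$.

\begin{remark}\label{rem:same}
These are the adjoint equations of \cite{SS}. For \eqref{eq:p}, which is \cite[(4.1)]{SS}, and for the terminal conditions, this can be read off from \eqref{eq:gradhess}. The drivers $F$ and $\fF$ are identified as follows.
\begin{enumerate}[(i)]
\item The local part of a product is the product of the local parts. Hence
\begin{align*}
F={}&H_{xx}(\theta)+\tilde\E[H_{y\mu}(\tilde\theta)(X)]+A_x^*P+PA_x+\sum_k\big(B^{k,*}_xPB^k_x+C^{k,*}_xPC^k_x\big)\\
&+\sum_k\big(B^{k,*}_xQ^k+Q^kB^k_x+C^{k,*}_xR^k+R^kC^k_x\big).
\end{align*}
This is the driver of \cite[(4.2)]{SS}. It does not involve the third adjoint state.
\item For $L=D\varphi(\theta)$ and $S=M\oplus\fM$, the rules \eqref{eq:rules} give the kernels
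\begin{align*}
L^*S:\quad&\varphi_\mu^*(\hat\theta)(X)\hat M+\varphi_x^*(\theta)\fM+\tilde\E\big[\varphi_\mu^*(\tilde\theta)(X)\fM(\tilde\omega,\hat\omega)\big],\\[2pt]
SL:\quad&M\varphi_\mu(\theta)(\hat X)+\fM\varphi_x(\hat\theta)+\tilde\E\big[\fM(\omega,\tilde\omega)\varphi_\mu(\tilde\theta)(\hat X)\big],\\[2pt]
L^*SL:\quad&\varphi_x^*(\theta)M\varphi_\mu(\theta)(\hat X)+\tilde\E\big[\varphi_\mu^*(\tilde\theta)(X)\tilde M\varphi_\mu(\tilde\theta)(\hat X)\big]+\varphi_\mu^*(\hat\theta)(X)\hat M\varphi_x(\hat\theta)\\
&+\varphi_x^*(\theta)\fM\varphi_x(\hat\theta)+\tilde\E\check\E\big[\varphi_\mu^*(\tilde\theta)(X)\fM(\tilde\omega,\check\omega)\varphi_\mu(\check\theta)(\hat X)\big]\\
&+\tilde\E\big[\varphi_x^*(\theta)\fM(\omega,\tilde\omega)\varphi_\mu(\tilde\theta)(\hat X)+\varphi_\mu^*(\tilde\theta)(X)\fM(\tilde\omega,\hat\omega)\varphi_x(\hat\theta)\big].
\end{align*}
Inserted into \eqref{eq:driver}, they produce the $31$ terms of the driver of \cite[(4.4)]{SS}. Three come from $\nabla^2H$, six from $\bA^*\bP+\bP\bA$, three from $\bB_k^*P\bB_k$, seven from $\bC_k^*\bP\bC_k$, and twelve from the last sum. In \cite[(4.4)]{SS}, products such as $B_x^*PB_\mu$ are understood as sums over $k$. Also, where a kernel is integrated against a Lions derivative, the two share their integration variable, as the duality relation \cite[(5.4)]{SS} requires.
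\end{enumerate}
The formulas in (ii) serve only for this comparison and play no role in the proof.
\end{remark}

\begin{lemma}\label{lem:bsde}
Equations \eqref{eq:p}, \eqref{eq:P} and \eqref{eq:PP} have unique progressive solutions such that $p,P,\fP$ are continuous and all components are square integrable with respect to $\mathrm{d}t\otimes\bar\P$.
\end{lemma}

The proof is the usual contraction argument; see Appendix~\ref{app:bsde}. We collect the sizes of the adjoint states in
\[
\Gamma=1+\|p\|_2+\|q\|_2+\|r\|_2+\|\bP\|+\sum_k\big(\|\bQ^{(1)}_k\|+\|\bQ^{(2)}_k\|+\|\bR_k\|\big),\qquad
\gamma(t)=\big(\E^0[\Gamma_t^2]\big)^{1/2}.
\]
Then $\gamma\ge1$ and $\gamma\in L^2(0,T)$, and $\gamma$ does not depend on $\beta$ or $E$.

\section{The Duality Relation}\label{sec:duality}

For an arbitrary tuple $z=(\xi,a,b,c)$ of two random vectors and two random matrices in $L^4(\Omega^1)$, define the quadratic form
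\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda_t(z)={}&\ip{a}{\bP\xi}+\ip{\xi}{\bP a}+\sum_k\Big(\ip{b^k}{Pb^k}+\ip{c^k}{\bP c^k}\Big)\\
&+\sum_k\Big(\ip{b^k}{\bQ^{(1)}_k\xi}+\ip{\xi}{\bQ^{(2)}_kb^k}+\ip{c^k}{\bR_k\xi}+\ip{\xi}{\bR_kc^k}\Big),
\end{aligned}
\end{equation}
with all operators taken at time $t$. By \eqref{eq:holder} and bilinearity,
\begin{equation}\label{eq:lip}
|\Lambda_t(z)-\Lambda_t(z')|\le K\Gamma_t\,\|z-z'\|_4\,\big(\|z\|_4+\|z'\|_4\big).
\end{equation}
We evaluate $\Lambda_t$ at the data of \eqref{eq:xi} and at their linearization,
\[
z_t=(\xi_t,a_t,b_t,c_t),\qquad z^\lin_t=\big(\xi_t,\bA\xi_t,(\bB_k\xi_t)_k,(\bC_k\xi_t)_k\big).
\]
Comparing \eqref{eq:driver} and \eqref{eq:Lambda} term by term with the help of \eqref{eq:adj}, we find
\begin{equation}\label{eq:cancel}
\ip{\xi_t}{\bF_t\xi_t}=\ip{\xi_t}{\nabla^2H(\theta_t)\xi_t}+\Lambda_t(z^\lin_t).
\end{equation}
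This leads to a duality relation without any error term.

\begin{lemma}\label{lem:duality}
We have
\[
\E\int_0^T\big(f(\theta^\eps_t)-f(\theta_t)\big)\dd t+\E^0\Big[\ip{\nabla g(\theta_T)}{\xi_T}+\tfrac12\ip{\xi_T}{\nabla^2g(\theta_T)\xi_T}\Big]=\E^0\int_0^TI_t\dd t,
\]
where
\begin{equation}\label{eq:I}
\begin{aligned}
I_t={}&\E^1\big[H(\theta^\eps_t)-H(\theta_t)\big]-\ip{\nabla H(\theta_t)}{\xi_t}-\tfrac12\ip{\xi_t}{\nabla^2H(\theta_t)\xi_t}\\
&+\tfrac12\Lambda_t(z_t)-\tfrac12\Lambda_t(z^\lin_t).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
On $\bar\Omega$, the copy of $\xi$ satisfies $\mathrm{d}\hat\xi=\hat a\dd t+\hat b\dd\hat W^1+\hat c\dd W^0$, and $W^0,W^1,\hat W^1$ are independent. We apply It\^o's formula to the process $V$ from \eqref{eq:V}. The three products in $V$ have the drifts
\begin{align*}
p^*\xi:\quad&-\xi^*\nabla H(\theta)+\langle a,p\rangle+\langle b,q\rangle+\langle c,r\rangle,\\[2pt]
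\xi^*P\xi:\quad&-\xi^*F\xi+a^*P\xi+\xi^*Pa+\sum_k\big(b^{k,*}Pb^k+c^{k,*}Pc^k\big)\\
&\quad+\sum_k\big(b^{k,*}Q^k\xi+\xi^*Q^kb^k+c^{k,*}R^k\xi+\xi^*R^kc^k\big),\\[2pt]
\xi^*\fP\hat\xi:\quad&-\xi^*\fF\hat\xi+a^*\fP\hat\xi+\xi^*\fP\hat a+\sum_kc^{k,*}\fP\hat c^k\\
&\quad+\sum_k\big(b^{k,*}\fQ^{(1),k}\hat\xi+\xi^*\fQ^{(2),k}\hat b^k+c^{k,*}\fR^k\hat\xi+\xi^*\fR^k\hat c^k\big).
\end{align*}
By \eqref{eq:holder} and \eqref{eq:Lambda}, applying $\E^1\hat\E$ to the sum of the last two drifts gives $\Lambda_t(z_t)-\ip{\xi_t}{\bF_t\xi_t}$.

Since $a,b,c$ are bounded, the drift and the stochastic integrands of $V$ are bounded by the product of $K(1+\sup_s|\xi_s|^2+\sup_s|\hat\xi_s|^2)\in L^2(\bar\P)$ and a process in $L^2(\mathrm{d}t\otimes\bar\P)$. By the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities, the drift is integrable and the stochastic integrals are martingales. As $V_0=0$, we obtain
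\begin{align*}
\bar\E[V_T]=\E^0\int_0^T\Big(&\E^1\big[\langle a_t,p_t\rangle+\langle b_t,q_t\rangle+\langle c_t,r_t\rangle\big]-\ip{\nabla H(\theta_t)}{\xi_t}\\
&+\tfrac12\Lambda_t(z_t)-\tfrac12\ip{\xi_t}{\bF_t\xi_t}\Big)\dd t .
\end{align*}
By the terminal conditions, $\bar\E[V_T]$ is the second term on the left-hand side of the claim. Add the first term to both sides, and use \eqref{eq:cancel} together with
\[
\langle a_t,p_t\rangle+\langle b_t,q_t\rangle+\langle c_t,r_t\rangle+f(\theta^\eps_t)-f(\theta_t)=H(\theta^\eps_t)-H(\theta_t).\qedhere
\]
\end{proof}

\section{The Expansion of the Cost and the Maximum Principle}\label{sec:mp}

For $\varphi=A,B,C,H$ write $\delta\varphi_t=\varphi(\theta^\beta_t)-\varphi(\theta_t)$, and define
\begin{equation}\label{eq:Phi}
\Phi^\beta_t=\E^1\hat\E\Big[\delta H_t+\tfrac12\big\langle P_t,\delta B_t\,\delta B_t^*+\delta C_t\,\delta C_t^*\big\rangle+\tfrac12\big\langle\fP_t,\delta C_t\,\delta\hat C_t^*\big\rangle\Big].
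\end{equation}
This is an $(\cF^0_t)$-progressive process with $|\Phi^\beta_t|\le K\Gamma_t$. Setting $z^\beta_t=(0,\delta A_t,\delta B_t,\delta C_t)$, we read off from \eqref{eq:Lambda} that
\begin{equation}\label{eq:Phi2}
\Phi^\beta_t=\E^1\big[H(\theta^\beta_t)-H(\theta_t)\big]+\tfrac12\Lambda_t(z^\beta_t).
\end{equation}

\begin{proposition}\label{prop:expansion}
Let Assumption~\ref{ass} hold and let $\alpha\in\A$. There is a constant $K$ such that, for every $\beta\in\A$ and every Borel set $E\subset[0,T]$ of measure $\eps>0$,
\[
\Big|J(\alpha^\eps)-J(\alpha)-\E^0\int_E\Phi^\beta_t\dd t\Big|\le K\sqrt\eps\int_E\gamma(t)\dd t .
\]
\end{proposition}

\begin{proof}
We first show that, for almost every $(t,\omega^0)$,
\begin{equation}\label{eq:key}
\big|I_t-\mathbf 1_E(t)\Phi^\beta_t\big|\le K\Gamma_t\big(\rho_t^3+\mathbf 1_E(t)\rho_t\big).
\end{equation}
In both of the following cases we use that $\|z^\lin_t\|_4\le K\rho_t$.

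Let $t\notin E$. Then $\theta^\eps_t=\theta_t+\xi_t$, so the first line of \eqref{eq:I} is bounded by $K\Gamma_t\rho_t^3$ according to \eqref{eq:T2}. By \eqref{eq:T0} and \eqref{eq:T1}, we have $\|z_t\|_4\le K\rho_t$ and $\|z_t-z^\lin_t\|_4\le K\rho_t^2$. Hence \eqref{eq:lip} bounds the second line of \eqref{eq:I} by $K\Gamma_t\rho_t^3$ as well.

Let $t\in E$. Then $\theta^\eps_t=\theta^\beta_t+\xi_t$, and by \eqref{eq:Phi2},
\begin{align*}
I_t-\Phi^\beta_t={}&\E^1\big[H(\theta^\beta_t+\xi_t)-H(\theta^\beta_t)\big]+\tfrac12\big(\Lambda_t(z_t)-\Lambda_t(z^\beta_t)\big)\\
&-\ip{\nabla H(\theta_t)}{\xi_t}-\tfrac12\ip{\xi_t}{\nabla^2H(\theta_t)\xi_t}-\tfrac12\Lambda_t(z^\lin_t).
\end{align*}
We have $\|z^\beta_t\|_4\le K$, and \eqref{eq:T0} at $\theta^\beta_t$ gives $\|z_t-z^\beta_t\|_4\le K\rho_t$. By Lemma~\ref{lem:taylor}, \eqref{eq:holder} and \eqref{eq:lip}, each of the five terms is therefore bounded by $K\Gamma_t(\rho_t+\rho_t^2)$. Since $\rho_t^2\le\rho_t+\rho_t^3$, this proves \eqref{eq:key}.

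By \eqref{eq:T2} for $g$, the left-hand side in Lemma~\ref{lem:duality} differs from $J(\alpha^\eps)-J(\alpha)$ by at most $K\E^0[\rho_T^3]\le K\eps^{3/2}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:xi} give $\E^0[\Gamma_t\rho_t^m]\le K\gamma(t)\eps^{m/2}$ for $m=1,3$. Integrating \eqref{eq:key}, we see that the total error is at most
\[
K\eps^{3/2}\Big(1+\int_0^T\gamma(t)\dd t\Big)+K\sqrt\eps\int_E\gamma(t)\dd t .
\]
The claim follows because $\eps\le\int_E\gamma(t)\dd t$.
\end{proof}

\begin{theorem}[Peng's Maximum Principle, {\cite[Theorem~6.2]{SS}}]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\alpha\in\A$ be optimal, and let $(p,q,r)$, $P$ and $\fP$ be given by \eqref{eq:p}, \eqref{eq:P} and \eqref{eq:PP}. Let $\beta\equiv u$ for some $u\in U$, or more generally let $\beta\in\A$. Then for almost every $t\in[0,T]$, $\P^0$-almost surely,
\[
0\le\E^1\hat\E\Big[\delta H_t+\tfrac12\langle P_t,\delta B_t\,\delta B_t^*\rangle+\tfrac12\langle P_t,\delta C_t\,\delta C_t^*\rangle+\tfrac12\langle\fP_t,\delta C_t\,\delta\hat C_t^*\rangle\Big].
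\]
Equivalently, for almost every $t$ this inequality holds $\bar\P$-almost surely with $\bar\E[\,\cdot\mid(W^0_s)_{s\le t}]$ in place of $\E^1\hat\E$.
\end{theorem}

\begin{proof}
The set $N=\{(t,\omega^0):\Phi^\beta_t(\omega^0)<0\}$ is progressive, so the control $\beta'$ that equals $\beta$ on $N$ and $\alpha$ elsewhere is admissible. Since $\mathbf 1_N$ depends neither on $\omega$ nor on $\hat\omega$, definition \eqref{eq:Phi} gives $\Phi^{\beta'}=\mathbf 1_N\Phi^\beta=-(\Phi^\beta)^-$.

Divide $[0,T]$ into $n$ intervals of length $T/n$. For each of these intervals $E$, the optimality of $\alpha$ and Proposition~\ref{prop:expansion}, applied to $\beta'$, yield
\[
\E^0\int_E(\Phi^\beta_t)^-\dd t\le K\sqrt{T/n}\int_E\gamma(t)\dd t .
\]
Summing over the intervals and letting $n\to\infty$, we get $\E^0\int_0^T(\Phi^\beta_t)^-\dd t=0$. This is the first assertion. The second is the same statement, because $\E^1\hat\E$ acts here as the conditional expectation given $\cF^0_t$.
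\end{proof}

\begin{remark}
The error in Proposition~\ref{prop:expansion} is at most $K\eps(\int_E\gamma^2\dd t)^{1/2}$, which is $o(\eps)$ uniformly in $\beta$ and $E$. So we have also recovered the expansion \cite[Proposition~6.1]{SS}.
\end{remark}

The statement in \cite{SS} is the case $\beta\equiv u$. Allowing random $\beta$ costs nothing, and it yields a further condition in which no average is taken. This condition has the form known from \cite{BLM} for equations without common noise.

\begin{corollary}\label{cor:pointwise}
Under the assumptions of Theorem~\ref{thm:main}, for almost every $t$ and $\P$-almost surely,
\[
h_t:=\delta H_t+\tfrac12\big\langle P_t,\delta B_t\,\delta B_t^*+\delta C_t\,\delta C_t^*\big\rangle\ge0 .
\]
\end{corollary}

\begin{proof}
Fix $s\in(0,T)$. Using quantiles of $W^{1,1}_s$, divide $\Omega^1$ into sets $G_1,\dots,G_n\in\cF^1_s$ of probability $1/n$. Apply Theorem~\ref{thm:main} to the control that equals $\beta$ on $\{t\ge s,\ \omega\in G_i,\ h_t<0\}$ and $\alpha$ elsewhere. Integrating over $(t,\omega^0)$ and summing over $i$ gives
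\[
\E\int_s^Th_t^-\dd t\le K\,\bar\E\Big[\mathbf 1_{\bigcup_iG_i\times G_i}(\omega,\hat\omega)\int_0^T|\fP_t|\dd t\Big].
\]
The event on the right has probability $1/n$. Let $n\to\infty$ and then $s\to0$.
\end{proof}

\section{An Example}\label{sec:example}

The following example shows that Corollary~\ref{cor:pointwise} cannot replace the condition involving $\fP$. Let $d=1$, $U=\{0,1\}$, $x_0=0$, $\kappa\in\R$ and
\[
A=B=0,\qquad C=u,\qquad f=\kappa u,\qquad g(\mu)=\cos\Big(\int x\,\mu(\mathrm{d}x)\Big).
\]
For $\alpha\equiv0$ we have $X\equiv0$, $\nabla g=0$ and $\nabla^2g=0\oplus(-1)$. Hence $p,q,r,P$ vanish and $\fP\equiv-1$. If $\alpha$ is optimal, the choice $u=1$ gives $\kappa\ge0$ in Corollary~\ref{cor:pointwise}, but $\kappa\ge\frac12$ in Theorem~\ref{thm:main}.

The second condition is also sufficient. Under a control $\beta$, the conditional mean of the final state is $\int_0^Tm_t\dd W^0_t$, where $m_t=\E^1[\beta_t]\in[0,1]$. Since $\cos x\ge1-x^2/2$, we get for $\kappa\ge\frac12$ that
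\[
J(\beta)-J(0)\ge\E^0\int_0^T\big(\kappa m_t-\tfrac12m_t^2\big)\dd t\ge0 .
\]

\appendix

\section{Taylor's Formula along a Segment}\label{app:taylor}

Expansions of this kind are standard, cf.\ \cite[Lemma~2.1]{BLPR} and \cite[Appendix~A]{SS}.

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $\varphi$ be a real component of a coefficient, with $(t,u)$ frozen. Let $x,v\in\R^d$ and $X^\lambda=X+\lambda\xi$. By the chain rule and dominated convergence, $(s,\lambda)\mapsto\varphi(x+sv,\cL(X^\lambda))$ is of class $C^2$, so its two mixed derivatives agree. Its restriction $\psi(\lambda)$ to the diagonal $s=\lambda$ therefore satisfies
\begin{align*}
\psi'(\lambda)={}&\varphi_xv+\tilde\E\big[\varphi_\mu(\tilde X^\lambda)\tilde\xi\big],\\
\psi''(\lambda)={}&v^*\varphi_{xx}v+\tilde\E\big[2\tilde\xi^*\varphi_{x\mu}(\tilde X^\lambda)v+\tilde\xi^*\varphi_{y\mu}(\tilde X^\lambda)\tilde\xi\big]+\tilde\E\hat\E\big[\tilde\xi^*\varphi_{\mu\mu}(\tilde X^\lambda,\hat X^\lambda)\hat\xi\big],
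\end{align*}
with all derivatives taken at $(x+\lambda v,\cL(X^\lambda))$.

Put $w=|v|+\|\xi\|_3$. For $\lambda\in[0,1]$, the Wasserstein distance of $\cL(X^\lambda)$ and $\cL(X)$ is at most $\|\xi\|_2\le w$. Assumption~\ref{ass} and H\"older's inequality thus give $|\psi'(\lambda)|\le Kw$, $|\psi''(\lambda)|\le Kw^2$ and $|\psi''(\lambda)-\psi''(0)|\le Kw^3$. Consequently,
\begin{equation}\label{eq:psi}
\Big|\psi(1)-\sum_{i=0}^j\frac{\psi^{(i)}(0)}{i!}\Big|\le Kw^{j+1},\qquad j=0,1,2 .
\end{equation}
Now take $(x,v,u)=(X,\xi,\alpha)(\omega)$, so that $\|w\|_8\le2\rho$. Taking $L^4(\Omega^1)$-norms in \eqref{eq:psi} for $j=0,1$ gives the claims about $A,B^k,C^k$.

For fixed $\omega$, the Hamiltonian is a linear combination of components of the coefficients. So \eqref{eq:psi} holds for $H$, with $K(1+|p|+|q|+|r|)$ in place of $K$. By the Cauchy--Schwarz inequality, the $\E^1$-mean of this bound is at most $K\Gamma\rho^{j+1}$. Renaming the integration variables shows that
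\[
\E^1[\psi'(0)]=\ip{\nabla H(\theta)}{\xi},\qquad\E^1[\psi''(0)]=\ip{\xi}{\nabla^2H(\theta)\xi},
\]
where each of the two $H_{x\mu}$-terms in \eqref{eq:gradhess} supplies half of the mixed term. The cases $j=0$ and $j=2$ now give the bounds for $H$ in \eqref{eq:T0} and \eqref{eq:T2}. The bound on $\nabla H$ and $\nabla^2H$ is immediate from \eqref{eq:gradhess}. The same argument applies to $g$.
\end{proof}

\section{Existence and Uniqueness for the Adjoint Equations}\label{app:bsde}

\begin{proof}[Proof of Lemma~\ref{lem:bsde}]
We solve \eqref{eq:p}, \eqref{eq:P} and \eqref{eq:PP} in this order, which is possible by Remark~\ref{rem:same}(i). Let $W$ be the full Brownian motion of the underlying space, $\Omega$ or $\bar\Omega$, and write $\E$ for the expectation on that space. Each of the equations has the form
\[
\mathrm{d}Y_t=-\big(\ell_t+L_t(Y_t,Z_t)\big)\dd t+Z_t\dd W_t,\qquad Y_T=\zeta .
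\]
Here $\zeta$ is bounded, and $\ell$ is a square integrable progressive process built from the data and the adjoint states already found. The linear map $L_t$ is composed of multiplications by bounded functions and integrations over copies of $\Omega^1$. By Jensen's inequality, there is a constant $K_0>0$ with $\E|L_t(y,z)|^2\le K_0\,\E[|y|^2+|z|^2]$.

The filtration is generated by $W$ and an independent initial $\sigma$-algebra, so the martingale representation theorem holds. Given a square integrable progressive pair $(y,z)$, apply it to $\zeta+\int_0^T(\ell_t+L_t(y_t,z_t))\dd t$. This gives the unique square integrable solution $(Y,Z)$ of the equation with driver $\ell_t+L_t(y_t,z_t)$. The process $Y$ is continuous, and $\E\sup_t|Y_t|^2<\infty$.

Now let $(y,z)$ denote the difference of two inputs and $(Y,Z)$ the difference of their outputs. It\^o's formula for $e^{\lambda t}|Y_t|^2$ gives
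\begin{align*}
\E\int_0^Te^{\lambda t}\big(\lambda|Y_t|^2+|Z_t|^2\big)\dd t
&\le2\,\E\int_0^Te^{\lambda t}|Y_t|\,|L_t(y_t,z_t)|\dd t\\
&\le\E\int_0^Te^{\lambda t}\Big(2K_0|Y_t|^2+\tfrac12\big(|y_t|^2+|z_t|^2\big)\Big)\dd t .
\end{align*}
For $\lambda=2K_0+1$, the map from inputs to outputs is thus a contraction in the $L^2$-norm with weight $e^{\lambda t}$. Its unique fixed point is the required solution.
\end{proof}

\end{document}
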